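\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ss}{\mathbb{S}}
\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\Snp}{\mathbb{S}^n_+}
\newcommand{\Nn}{\mathbb{N}^n}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Sx}{\mathcal{S}_x}
\newcommand{\FR}{\textbf{FR}}
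\newcommand{\SR}{\textbf{SR}}
\newcommand{\SDP}{\textbf{SDP}}
\newcommand{\DNN}{\textbf{DNN}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Blkdiag}{Blkdiag}

\title{A Short Proof that Symmetry Reduction Preserves\\
Minimal Faces and Singularity Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the interaction between facial reduction, \FR, and symmetry reduction, \SR. Hu, Sotirov and Wolkowicz proved that an exposing vector for the minimal face of a semidefinite program, \SDP, yields one for its symmetry reduced form. They extended this to doubly nonnegative, \DNN, programs, and showed that \SR{} preserves the singularity degree of an \SDP. We derive all three results from one observation: a point of the cone is dominated by the sum of its images under the group. The argument does not follow bases or ranks through the \FR{} algorithm, and the two inequalities between the singularity degrees have the same proof.

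The proof also gives the equality of singularity degrees for \DNN{} programs, and it allows the group to permute the constraints.
\end{abstract}

\tableofcontents

\section{Introduction}

We study two ways of shrinking a semidefinite program, \SDP. \emph{Symmetry reduction}, \SR, restricts the variable to the matrices fixed by a group and then puts them in block diagonal form. It goes back to Schrijver~\cite{Sch}; see also~\cite{GP} and the survey~\cite{BGSV}. \emph{Facial reduction}, \FR, is due to Borwein and Wolkowicz~\cite{BW} and is surveyed in~\cite{DW}. It restores strict feasibility by passing to the smallest face of the cone that contains the feasible set. The least number of steps needed is the \emph{singularity degree}, which governs the error bounds of Sturm~\cite{Sturm}.

Partial versions of the two reductions were used together by L\"ofberg~\cite{Lof} for sums of squares. The general result, that \FR{} carries over to the symmetry reduced program, is due to Hu, Sotirov and Wolkowicz~\cite{HSW}. It has three parts.
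\begin{enumerate}
\item An invariant exposing vector for the minimal face of an \SDP, once block diagonalized, exposes the minimal face of the reduced program~\cite[Theorem 3.6]{HSW}.
\item A maximal exposing vector of a doubly nonnegative, \DNN, program gives a strictly feasible form of the reduced program~\cite[Theorem 3.12]{HSW}.
\item The original and the reduced \SDP{} have equal singularity degree~\cite[Theorem 3.17]{HSW}.
\end{enumerate}
These have separate proofs in~\cite{HSW}. The first compares ranks, and the second adds an argument by contradiction on supports. The third is much the longest, and we know of no other proof of it. It runs the two \FR{} algorithms side by side, with one induction for each inequality. It also needs lemmas to show that the null space bases can be kept aligned, and that the choice of bases does not affect the number of steps.

We prove all three parts from a single short statement, Lemma~\ref{lem:face}. There are linear maps in both directions between the two programs, and each minimal face is the preimage of the other. An exposing vector is a linear functional, so it is transferred by composing it with one of the maps. A whole \FR{} sequence is transferred in the same way. The largest saving is in the third part, which now takes a few lines.

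The ingredients have a history. The description of faces by the cone order is classical~\cite{Barker}. It is noted in~\cite[Remark 3.13]{HSW} that averaging cannot decrease rank or support, and our inequality~\eqref{eq:dom} is the order form of that remark. Permenter and Parrilo~\cite{PP} study projections that preserve both the cone and the affine space, and show that they preserve improving directions. Exposing vectors and \FR{} steps are pulled back along the constraint map in~\cite[Theorem 4.1]{DPW} and~\cite[Lemma 3.6]{WW}. Hu~\cite[Lemmas 3.1 and 3.4]{Hu} moves \FR{} sequences along a cone automorphism and restricts them to a face. What we add is that domination can take the place of invertibility: the two maps need not be inverse to each other, provided that each composition dominates a positive multiple of the identity.

\subsection{Outline}
Section~\ref{sec:back} fixes notation and checks that our definitions agree with those of~\cite{HSW}. Section~\ref{sec:main} contains the proofs. The three parts above are Corollary~\ref{cor:sdp}, Theorem~\ref{thm:dnn} and Theorem~\ref{thm:sd}. Two extensions are given in Section~\ref{sec:ext}, and Section~\ref{sec:concl} concludes.

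\section{Background}\label{sec:back}

\subsection{Conic systems and facial reduction}

The objective function plays no role, so we work with constraints only. A \emph{conic system} $\PP=(K,L)$ consists of a closed convex cone $K$ and an affine subspace $L$ of a Euclidean space. As in~\cite{HSW}, the feasible set $K\cap L$ is assumed to be nonempty. We write $X\le_K Y$ if $Y-X\in K$.

A \emph{face} of $K$ is a convex subcone $F$ such that $0\le_K X\le_K Y$ and $Y\in F$ imply $X\in F$. The \emph{minimal face} of $\PP$, i.e., the smallest face containing $K\cap L$, is
\begin{equation}\label{eq:face}
f=\{X\in K \mid X\le_K \lambda Y \text{ for some } \lambda>0,\ Y\in K\cap L\}.
\end{equation}
Indeed, the set on the right is a face because $K\cap L$ is convex. It contains $K\cap L$, and it lies in every face that does.

A vector $W$ \emph{exposes} a face $F$ if $\langle W,\cdot\rangle\ge0$ on $K$ and $F=K\cap W^\perp$. We recall the standard examples, see e.g.,~\cite{DW}. The faces of the positive semidefinite cone $\Snp$ are the sets $V\Ss^r_+V^T$ with $V$ of full column rank. Such a face is exposed by exactly those $W\succeq0$ with $\nul(W)=\range(V)$. Every face of a nonnegative orthant is exposed by some $w\ge0$, and consists of the points that vanish on the support of $w$. The faces of a product of cones are the products of their faces.

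\begin{definition}\label{def:sd}
An \emph{\FR{} sequence} of length $\ell\ge 0$ for $\PP$ consists of vectors $W_1,\dots,W_\ell$ and cones $K=K_0\supseteq K_1\supseteq\dots\supseteq K_\ell=f$ such that, for $i=1,\dots,\ell$,
\begin{equation}\label{eq:step}
\langle W_i,\cdot\rangle=0 \text{ on } L,\qquad
\langle W_i,\cdot\rangle\ge0 \text{ on } K_{i-1},\qquad
K_i=K_{i-1}\cap W_i^\perp .
\end{equation}
The \emph{singularity degree}, $\sd(\PP)$, is the least length of an \FR{} sequence.
\end{definition}

A step with $K_i=K_{i-1}$ can be deleted, so allowing such steps does not change $\sd(\PP)$.

\subsection{The symmetry reduced program}

Let $\A(X)=(\langle A_i,X\rangle)_{i=1}^m$ with $A_i\in\Sn$. The original \SDP{} is the system
\[
\PP_F=(\Snp,\LL),\qquad \LL=\{X\in\Sn\mid \A(X)=b\},
\]
with feasible set $\FF_X$. Let $\GG$ be a group of $n\times n$ permutation matrices, and let $A_\GG$ be the set of matrices that commute with all of them. The \emph{Reynolds operator}
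\[
\RR(X)=\frac1{|\GG|}\sum_{P\in\GG}PXP^T
\]
is the orthogonal projection of $\Sn$ onto $A_\GG\cap\Sn$. Our only symmetry assumption is
\begin{equation}\label{eq:inv}
\RR(\LL)\subseteq\LL.
\end{equation}
In~\cite{HSW} all the $A_i$ lie in $A_\GG$. Then $\A\circ\RR=\A$, so~\eqref{eq:inv} holds. It also holds if $\GG$ merely permutes the equations $\langle A_i,X\rangle=b_i$.

Let $B_1,\dots,B_d$ be the symmetric zero-one matrices of the orbits of $\GG$ on unordered pairs of indices, equal indices included.\footnote{One may start from ordered pairs, as in~\cite{HSW}. The symmetry of $X$ then identifies the variables of an orbit and its transpose, which gives the basis used here.} They form a basis of $A_\GG\cap\Sn$. With $\BB^*(x)=\sum_jx_jB_j$, we have
\begin{equation}\label{eq:mean}
\RR=\BB^*\circ\mu,\qquad \mu\circ\BB^*=\mathrm{id},\qquad\text{where }\ \mu(X)_j=\frac{\langle B_j,X\rangle}{\langle B_j,B_j\rangle}.
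\end{equation}

Let $\EE\subseteq\Sn$ be the space of block diagonal matrices with blocks of orders $n_1,\dots,n_t$, and let $\EE_+=\EE\cap\Snp$. Let $Q$ be an orthogonal matrix with $Q^TB_jQ\in\EE$ for all $j$. Any such decomposition will do, including the trivial one with $t=1$. Put $\tilde\BB^*(x)=Q^T\BB^*(x)Q$, with blocks $\tilde\BB^*_k(x)$, and let $A=(\langle A_i,B_j\rangle)\in\R^{m\times d}$. The \emph{symmetry reduced} \SDP{} is the system
\[
\PP_{F_x}=(\EE_+,\tilde\LL),\qquad
\tilde\LL=\{\tilde\BB^*(x)\mid Ax=b\}=Q^T(\LL\cap A_\GG)Q,
\]
with feasible set $\Sx$.

\begin{remark}
In~\cite{HSW} the steps of \FR{} are given by auxiliary systems. These agree with Definition~\ref{def:sd}. Let the current face be parametrized by $V$, which is block diagonal for $\PP_{F_x}$. A step in~\cite{HSW} asks for $y$ and $W$ with $0\ne V^TWV\succeq0$, $b^Ty\le0$, and
\[
W=\A^*(y)\quad\text{for }\PP_F,\qquad\qquad
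W\in\EE,\ \ \tilde\BB(W)=A^Ty\quad\text{for }\PP_{F_x}.
\]
In either case $\langle W,\cdot\rangle$ has the constant value $b^Ty$ on the affine space, and evaluation at a feasible point gives $b^Ty=0$. Conversely, a functional that vanishes on the solutions of a consistent linear system is a combination of its equations, with multipliers satisfying $b^Ty=0$. Finally, $0\neq V^TWV\succeq0$ says that $\langle W,\cdot\rangle$ is nonnegative and not identically zero on the current face.
\end{remark}

\section{Transferring facial reduction}\label{sec:main}

\subsection{Minimal faces}

The identity is one of the elements of $\GG$, and therefore
\begin{equation}\label{eq:dom}
X\ \preceq\ \sum_{P\in\GG}PXP^T\ =\ |\GG|\,\RR(X)\qquad\text{for all } X\succeq0 .
\end{equation}
We record what this gives in a form that is symmetric in the two programs.

\begin{definition}\label{def:link}
Conic systems $\PP=(K,L)$ and $\tilde\PP=(\tilde K,\tilde L)$ are \emph{linked} by linear maps $T$ and $U$ if
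\begin{enumerate}
\item[(a)] $T(K)\subseteq\tilde K$, $\ T(L)\subseteq\tilde L$, $\ U(\tilde K)\subseteq K$ and $U(\tilde L)\subseteq L$;
\item[(b)] for some $c>0$, we have $X\le_K c\,UTX$ for all $X\in K$, and $Z\le_{\tilde K}c\,TUZ$ for all $Z\in\tilde K$.
\end{enumerate}
We denote their minimal faces by $f$ and $\tilde f$.
\end{definition}

\begin{lemma}\label{lem:link}
The systems $\PP_F$ and $\PP_{F_x}$ are linked by
\begin{equation}\label{eq:TU}
TX=Q^T\RR(X)Q,\qquad UZ=QZQ^T .
\end{equation}
\end{lemma}
\begin{proof}
Both maps preserve semidefiniteness, and $T$ takes values in $\EE$. Together with~\eqref{eq:inv} and the definition of $\tilde\LL$, this gives (a). Take $c=|\GG|$. Since $UT=\RR$, the first half of (b) is~\eqref{eq:dom}. The second half is~\eqref{eq:dom} for $X=QZQ^T$, multiplied by $Q^T$ on the left and $Q$ on the right.
\end{proof}

\begin{lemma}\label{lem:face}
For linked systems, $\tilde f=\{Z\in\tilde K\mid UZ\in f\}$.
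\end{lemma}
\begin{proof}
By (a), both maps preserve order and feasibility. So~\eqref{eq:face} gives $U(\tilde f)\subseteq f$ and $T(f)\subseteq\tilde f$. The first of these is one inclusion. For the other, let $Z\in\tilde K$ and $UZ\in f$. Then $0\le_{\tilde K}Z\le_{\tilde K}c\,TUZ\in\tilde f$, and hence $Z\in\tilde f$.
\end{proof}

\subsection{Exposing vectors}

\begin{theorem}\label{thm:expose}
For linked systems, if $W$ exposes $f$, then $U^*W$ exposes $\tilde f$. If $\widetilde W$ exposes $\tilde f$, then $T^*\widetilde W$ exposes $f$.
\end{theorem}
\begin{proof}
For $Z\in\tilde K$ we have $\langle U^*W,Z\rangle=\langle W,UZ\rangle\ge0$. Equality holds exactly when $UZ\in f$, i.e., when $Z\in\tilde f$. The second claim follows on exchanging the two systems.
\end{proof}

For the maps~\eqref{eq:TU} this reads as follows.

\begin{corollary}\label{cor:sdp}
Let $W$ expose the minimal face of $\Snp$ containing $\FF_X$. Let $\widetilde W_1,\dots,\widetilde W_t$ be the diagonal blocks of $Q^TWQ$, and let the columns of $\tilde V_k$ be a basis of $\nul(\widetilde W_k)$.
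\begin{enumerate}
\item The invariant matrix $\RR(W)$ exposes the same face as $W$.
\item The matrix $Q^TWQ$, which is block diagonal if $W\in A_\GG$, exposes the minimal face of $\Snp$ containing $\Sx$.
\item The system
\begin{equation}\label{eq:red}
Ax=b,\qquad \tilde\BB^*_k(x)=\tilde V_kR_k\tilde V_k^T,\quad R_k\succeq0,\quad k=1,\dots,t,
\end{equation}
has the same feasible vectors $x$ as the symmetry reduced \SDP, and it has a solution with every $R_k\succ0$. (If $\widetilde W_k\succ0$, then $R_k$ is absent and the $k$-th block is zero.)
\end{enumerate}
\end{corollary}
\begin{proof}
We apply Theorem~\ref{thm:expose}. Item 1 holds since $T^*U^*=\RR^*=\RR$. Next, $U^*W=\Blkdiag(\widetilde W_k)$ exposes $\tilde f$, and the case $t=1$ of this is item 2. For general $t$ it says that $\tilde f$ consists of the matrices $\Blkdiag(\tilde V_kR_k\tilde V_k^T)$ with all $R_k\succeq0$. Thus~\eqref{eq:red} loses no feasible point. By~\eqref{eq:face}, the point of $\tilde f$ with all $R_k=I$ is dominated by $\lambda$ times a feasible point, for some $\lambda>0$. That feasible point has $\lambda R_k\succeq I$ for all $k$.
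\end{proof}

\begin{remark}
The rank statement~\cite[Theorem 3.1]{HSW} was not needed, but it is immediate from~\eqref{eq:dom}. The map $T:\FF_X\to\Sx$ does not decrease rank, and $U:\Sx\to\FF_X\cap A_\GG$ preserves it. So the maximum rank is the same on all three sets.
\end{remark}

\subsection{Doubly nonnegative, \DNN, programs}

Let $\Nn$ be the cone of entrywise nonnegative matrices in $\Sn$, and suppose that $\LL\cap\Snp\cap\Nn\ne\emptyset$. We write the \DNN{} program and its symmetry reduced form over products of cones:
\begin{align*}
\PP_D&=\bigl(\Snp\times\Nn,\ \{(X,X)\mid X\in\LL\}\bigr),\\
\PP_{D_x}&=\bigl(\EE_+\times\R^d_+,\ \{(\tilde\BB^*(x),x)\mid Ax=b\}\bigr).
\end{align*}
These systems are linked by
\begin{equation}\label{eq:TUD}
T_D(X,Y)=(TX,\mu(Y)),\qquad U_D(Z,x)=(UZ,\BB^*(x)).
\end{equation}
Indeed, $\mu$ and $\BB^*$ preserve nonnegativity. For $X\in\LL$, the vector $x=\mu(X)$ satisfies $TX=\tilde\BB^*(x)$ and $Ax=b$. Also $U_D(\tilde\BB^*(x),x)=(\BB^*(x),\BB^*(x))$. This gives (a). For the new components, (b) follows from~\eqref{eq:mean}, since $Y\le|\GG|\,\RR(Y)$ entrywise for $Y\in\Nn$.

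Call a pair $(W_S,W_N)\in\Snp\times\Nn$ \emph{valid} if $W_S+W_N$ is orthogonal to $\LL\cap\Snp\cap\Nn$. Following~\cite{HSW}, a valid pair is \emph{maximal} if the rank of $W_S$ and the support of $W_N$ are the largest possible among valid pairs.

\begin{theorem}\label{thm:dnn}
Let $W=(W_S,W_N)$ be maximal. Define $\widetilde W_k$ and $\tilde V_k$ from $W_S$ as in Corollary~\ref{cor:sdp}, and put $w_j=\langle B_j,W_N\rangle$. Then $(\Blkdiag(\widetilde W_k),w)$ exposes the minimal face of $\PP_{D_x}$. The system~\eqref{eq:red}, together with
\[
x_j=0\ \text{ if } w_j>0,\qquad x_j\ge0\ \text{ if } w_j=0,
\]
has the same feasible vectors $x$ as $\PP_{D_x}$. It has a solution with every $R_k\succ0$, and with $x_j>0$ whenever $w_j=0$. All of this also holds with $\RR(W_S)$ in place of $W_S$.
\end{theorem}
\begin{proof}
Let $W'$ be any pair exposing the minimal face $f$ of $\PP_D$. Then $W+W'$ is valid and exposes $f$. By maximality, adding $W'$ changes neither the null space of $W_S$ nor the support of $W_N$. So $W$ exposes $f$, and by Theorem~\ref{thm:expose}, $U_D^*W=(\Blkdiag(\widetilde W_k),w)$ exposes $\tilde f$. The stated system is $\PP_{D_x}$ restricted to $\tilde f$. For strict feasibility, apply~\eqref{eq:face} to the point of $\tilde f$ with all $R_k=I$, and with $x_j=1$ whenever $w_j=0$. Finally, $T_D^*U_D^*W=(\RR(W_S),\RR(W_N))$ also exposes $f$, and it gives the same $w$.
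\end{proof}

\subsection{Singularity degree}

\begin{theorem}\label{thm:sd}
Linked systems have equal singularity degree. In particular,
\[
\sd(\PP_{F_x})=\sd(\PP_F)\qquad\text{and}\qquad \sd(\PP_{D_x})=\sd(\PP_D).
\]
\end{theorem}
\begin{proof}
Given an \FR{} sequence $(W_i,K_i)$ of length $\ell$ for $\PP$, set
\[
\widetilde W_i=U^*W_i,\qquad \tilde K_i=\{Z\in\tilde K\mid UZ\in K_i\}.
\]
Since $\langle\widetilde W_i,Z\rangle=\langle W_i,UZ\rangle$, this functional vanishes on $\tilde L$, is nonnegative on $\tilde K_{i-1}$, and has zero set $\tilde K_i$ in $\tilde K_{i-1}$. Moreover $\tilde K_0=\tilde K$ by (a), and $\tilde K_\ell=\tilde f$ by Lemma~\ref{lem:face}. So we have an \FR{} sequence of length $\ell$ for $\tilde\PP$, and $\sd(\tilde\PP)\le\sd(\PP)$. Exchanging the two systems gives the reverse inequality.
\end{proof}

The proof sends a multiplier $\widetilde W$ of the reduced \SDP{} to $T^*\widetilde W=\RR(Q\widetilde WQ^T)$. The corresponding step in~\cite{HSW} takes $Q\widetilde WQ^T$ itself to lie in $A_\GG$. The next example shows that in general one has to average first.

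\begin{example}
Let $\GG$ consist of all $3\times3$ permutation matrices, and let $J$ be the matrix of ones. Take the constraints $\trace(X)=1$ and $\langle 3I-J,X\rangle=0$. If the first column of $Q$ is constant, then the invariant matrices become $\Diag(\alpha,\beta,\beta)$. With three blocks of order one, $\tilde\LL=\{\Diag(1,0,0)\}$, and $\widetilde W=\Diag(0,1,2)$ gives an \FR{} sequence of length one. The matrix $Q\widetilde WQ^T$ has three distinct eigenvalues, so it is not in $A_\GG=\operatorname{span}\{I,J\}$. Its average $T^*\widetilde W=\frac12(3I-J)$ gives an \FR{} sequence for the original program.
\end{example}

\subsection{Extensions}\label{sec:ext}

Other forms of \SR{} only require another check of Definition~\ref{def:link}. Nothing above depends on this section.

\subsubsection{Repeated blocks}
In practice one keeps a single copy of blocks $\tilde\BB^*_k(x)$ that coincide for all $x$. Let $\Delta$ delete the surplus blocks, and let $\Gamma$ restore them by copying. Both maps preserve semidefiniteness, $\Delta\Gamma$ is the identity, and $\Gamma\Delta$ is the identity on the range of $T$, which contains $\tilde\LL$. Hence $\Delta T$ and $U\Gamma$ satisfy (a) for the systems $\PP_F$ and $(\Delta\EE_+,\Delta\tilde\LL)$. They satisfy (b) because
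\[
(U\Gamma)(\Delta T)=UT,\qquad c\,\Delta TU\Gamma Z\succeq\Delta\Gamma Z=Z\quad\text{for } Z\in\Delta\EE_+.
\]
So Theorems~\ref{thm:expose} and~\ref{thm:sd} still apply after the repeated blocks are removed. The same change can be made in the first component of~\eqref{eq:TUD}.

\subsubsection{Algebras without a group}
For reduction to a matrix $*$-algebra, or to a Jordan algebra as in~\cite{PP}, the role of~\eqref{eq:dom} is taken by an inequality of Pimsner--Popa type~\cite{PiPo}. We include a proof. Its first step, positivity of the projection, is also in~\cite[Theorem 2.1]{PP}.

\begin{prop}
Let $S\subseteq\Sn$ be a subspace that contains $I$ and is closed under squaring. Let $\Pi$ be the orthogonal projection onto $S$. Then $X\preceq n\,\Pi(X)$ for all $X\succeq0$.
\end{prop}
\begin{proof}
Let $Y=\Pi(X)$. By polarization, $S$ is closed under $(M,N)\mapsto MN+NM$, so it contains every polynomial in $Y$. In particular it contains the negative part $Y_-\succeq 0$ of $Y$. Thus
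\[
0\le\langle X,Y_-\rangle=\langle Y,Y_-\rangle=-\|Y_-\|^2,
\]
and $Y\succeq0$. Let $H=Y+\epsilon I$ with $\epsilon>0$. Then $H^{-1}\in S$, and
\[
\trace(H^{-1/2}XH^{-1/2})=\langle H^{-1},X\rangle=\langle H^{-1},Y\rangle\le n .
\]
Hence $H^{-1/2}XH^{-1/2}\preceq nI$, i.e., $X\preceq nH$. Now let $\epsilon\to0$.
\end{proof}

Suppose that $\Pi(\LL)\subseteq\LL$, as is the case when $S$ contains the $A_i$, and that $Q^TSQ\subseteq\EE$. Then the proof of Lemma~\ref{lem:link} applies with $S$, $\Pi$ and $n$ in place of $A_\GG\cap\Sn$, $\RR$ and $|\GG|$. So Theorems~\ref{thm:expose} and~\ref{thm:sd} cover this reduction of the \SDP{} as well.

\section{Conclusion}\label{sec:concl}

We have reproved the results of~\cite{HSW} on exposing vectors, strict feasibility and singularity degree under \SR. The inequality $X\preceq|\GG|\,\RR(X)$ shows that the minimal faces of the original and the reduced program are preimages of one another. Certificates then pass in both directions by taking adjoints. The transfer uses no special property of the semidefinite cone. For this reason one proof serves for \SDP{} and \DNN{} programs, for every block diagonalization, and for the formulation without repeated blocks.

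\end{document}
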